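# Block structure of the inverse spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all we know about $N$ binary variables is the first $R$ moments of the distribution of their pairwise correlations. Castellana and Bialek argued that the maximum entropy model then breaks into blocks, and conjectured that the number of blocks grows with $R$. Here we prove, for every $R$, that the block structure is exact at finite $N$, with a number of blocks bounded independently of $N$. This holds in three settings: for global maximizers of the Lagrange function with bounded multipliers; for arbitrary moments imposed within almost any fixed error bar; and for moments imposed exactly along a suitable sequence approaching almost any attainable value. For almost all moments, large systems need more than $\sqrt{2R}-3/2$ blocks, and for $R\ge3$ there is no upper bound in terms of $R$ alone. When only the second moment is fixed, strictly between 0 and 1, the maximizers for every $N\ge3$ are precisely the Mattis models, which have at most two blocks.

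---

The maximum entropy method turns a list of measurements into a statistical mechanics model [1]. If we measure all the correlations $C_{ij}=\langle\sigma_i\sigma_j\rangle$ among $N$ spins $\sigma_i=\pm1$, the result is an Ising model with $N_p=N(N-1)/2$ independent couplings, of the kind used to describe networks of neurons [2]. Castellana and Bialek [3] proposed keeping only the moments

$$C_n(P)=\frac1{N_p}\sum_{i<j}C_{ij}^n,\qquad \mathbf C=(C_1,\dots,C_R),$$

and called the resulting problem the inverse spin glass. Let $s(P)$ be the entropy per spin of a distribution $P$. Stationarity of the Lagrange function $s+\lambda\cdot\mathbf C$ gives

$$P(\sigma)\propto\exp\Big(\frac1N\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}=q(C_{ij}),\tag{1}$$

with $q(t)=\frac{2N}{N-1}\sum_n n\lambda_nt^{n-1}$. These are still $N_p$ coupled equations. The solution in Ref. [3], and its phase diagram, rest on the ansatz that the spins split into a few blocks of interchangeable spins. The evidence was an analogy with independent spins and numerics for $N\le16$ (see Ref. [4] for a recent review).

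The closest rigorous work concerns dense graphs with prescribed subgraph densities. Limiting entropy maximizers are known to have finitely many blocks for star constraints [5] and in parts of the edge–triangle model [6]. A recent preprint states such a result for almost all nonextremal constraints, under regularity conditions [7]. These results describe a limit object. In the spin problem, a block limit would still allow all $N$ rows of $J$ to be different. Here we establish the block structure both in the limit and exactly at finite $N$.

We say that $P$ *has at most $B$ blocks* if the spins can be divided into at most $B$ sets so that $P$ is invariant under all permutations within the sets. For an Ising model this means that $J_{ij}$ depends only on the sets containing $i$ and $j$.

The simplest case has a closed solution.

**Theorem 1.** *Let $N\ge3$ and $0<\rho<1$. The distributions of maximum entropy with $C_2=\rho^2$ are exactly the Mattis models* [8]

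$$P(\sigma)\propto\exp\Big(\beta\sum_{i<j}\xi_i\xi_j\sigma_i\sigma_j\Big),\qquad \xi\in\{\pm1\}^N,$$

*where $\beta>0$ is fixed by $C_{ij}=\rho\,\xi_i\xi_j$.*

These models have $C_1=\rho\,[(\sum_i\xi_i)^2-N]/[N(N-1)]$, and these values cover $[0,\rho]$ with gaps of at most $4\rho/N$. At each of them the two block ansatz of Ref. [3] solves the two moment problem exactly, whether the correlations are weak, critical or strong.

For more moments we do not have a formula. Call $P$ *$\Lambda$-optimal* if

$$s(Q)\le s(P)+\Lambda\,|\mathbf C(Q)-\mathbf C(P)|\quad\text{for all distributions }Q,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. Thus $P$ has maximum entropy for its own moments, and changing the moments gains entropy at a rate of at most $\Lambda$. Every global maximizer of $s+\lambda\cdot\mathbf C$ with $|\lambda|\le\Lambda$ qualifies. So does every maximizer of $s$ plus a $\Lambda$-Lipschitz function of $\mathbf C$, so the entropy need not be concave in the moments.

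Let $\mathcal F_R$ be the set of limits of attainable moments as $N\to\infty$. It is compact and has nonempty interior. For $c\in\mathcal F_R$, let $s_\infty(c)$ be the largest limiting entropy per spin among sequences whose moments tend to $c$. Our main result is the following.

**Theorem 2.** *Fix $R\ge1$.*

*(a) For every $\Lambda$ there is a $B$ such that, for every $N$, every $\Lambda$-optimal distribution is an Ising model (1) with at most $B$ blocks.*

*(b) For every $c\in\mathbb R^R$ and almost every $\delta>0$ there is a $B$ such that, for every $N$, every maximizer of the entropy subject to $|\mathbf C(P)-c|\le\delta$ has at most $B$ blocks.*

*(c) For almost every $c\in\mathcal F_R$ there are a $B$ and attainable moments $c^{(N)}\to c$ such that every maximizer subject to $\mathbf C(P)=c^{(N)}$ has at most $B$ blocks. The entropy per spin of these maximizers tends to $s_\infty(c)$.*

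To prove this we first pass to the thermodynamic limit. There a distribution becomes a *kernel* $m:[0,1]^2\to[-1,1]$, where $m(x,\omega)$ is the magnetization of spin $x$ in pure state $\omega$ [9]. With $H(z)$ the entropy of a spin of mean $z$, put

$$\Gamma_m(x,y)=\int m(x,\omega)m(y,\omega)\,d\omega,\qquad C_n(m)=\iint\Gamma_m^n,\qquad s(m)=\iint H(m).$$

A kernel is $\Lambda$-optimal if it satisfies Eq. (2) against all kernels.

**Theorem 3.** *Up to null sets, every $\Lambda$-optimal kernel has finitely many distinct rows $m(x,\cdot)$ and finitely many distinct columns $m(\cdot,\omega)$. For almost every $c\in\mathcal F_R$, this conclusion holds for every kernel of maximum entropy with moments $c$.*

The argument uses more than stationarity. Reweighting spins and states at the same time yields an identity that keeps the complexified local fields away from the poles of $\tanh$. Infinitely many states would then produce a complex curve of states. We exclude such a curve using boundary values of bounded holomorphic functions and a transcendence theorem of Ax [10].

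We return to finite $N$ by a version of the cavity method [11]. We remove a fixed number of spins and show that their coupling vectors are exact fixed points of one common holomorphic map. The limit bounds the number of such fixed points, and hence the number of inequivalent spins.

How many blocks are needed? Let $B_{\min}(c)$ be the least $B$ for which $c$ is a limit, as $N\to\infty$, of moments of distributions with at most $B$ blocks. By Theorem 2(c) it is finite almost everywhere on $\mathcal F_R$.

**Theorem 4.** *For almost every $c\in\mathcal F_R$, $B_{\min}(c)>\sqrt{2R}-3/2$. If $R\ge3$, then for every $k$ the set of $c\in\mathcal F_R$ with $B_{\min}(c)\ge k$ has positive measure.*

*Discussion* – In the settings of Theorem 2, the $N_p$ couplings of the inverse spin glass reduce, with no approximation, to at most $B(B+1)/2$ numbers and $B$ block sizes. The partition function is then a sum of at most $(N+1)^B$ terms. Every subsequential limit has finitely many pure states, so its overlap distribution has finite support. Theorems 2(c) and 4 together prove the conjecture of Ref. [3] for almost all limiting moments: the number of blocks is finite, and it grows without bound with $R$. It need not equal $R$, since three moments can already require arbitrarily many blocks.

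Our bound $B$ comes from compactness and is not explicit. Apart from Theorem 1, we do not treat arbitrary exact constraints at fixed $N$, or weak correlation scalings in which the multipliers diverge with $N$.

---

# Supplemental Material

## TWO MOMENT CASE

Here we prove Theorem 1. Let $Z(K)=\sum_\sigma\exp\sum_{i<j}K_{ij}\sigma_i\sigma_j$. We first show that on the sphere $\sum_{i<j}K_{ij}^2=N_p\beta^2$ the maximizers of $Z$ are exactly $K_{ij}=\beta\xi_i\xi_j$.

The Taylor coefficients of $Z$ are nonnegative, so $Z(K)\le Z(|K|)$. Take a maximizer with $K\ge0$, and let $a,b$ be the vectors of couplings from spins 1 and 2 to the remaining spins. Summing over $\sigma_1,\sigma_2$ gives

$$Z=Z_0+2e^{K_{12}}f(a+b)+2e^{-K_{12}}f(a-b),$$

where $Z_0$ does not depend on $a,b$, and

$$f(y)=\sum_{\sigma_3,\dots,\sigma_N}e^{\sum_{3\le i<j}K_{ij}\sigma_i\sigma_j}\,[\cosh(y\cdot\sigma)-1].$$

The series of $f$ has nonnegative coefficients and no terms of degree below two. Each $y_j^4$ has a positive coefficient.

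Write $a_j+b_j=w_j\cos\theta_j$ and $|a_j-b_j|=w_j\sin\theta_j$, with $w_j\ge0$ and $0\le\theta_j\le\pi/4$. For any list of at least two of these angles,

$$\prod\cos\theta+\prod\sin\theta\le1,$$

as we see by keeping just two factors in each product. Hence $f(a+b)+f(a-b)\le f(w)$, and the quartic terms make this strict unless $a=b$. Replacing both $a$ and $b$ by $w/2$ preserves $\sum K_{ij}^2$, and it increases $Z$ unless $a=b$. The same holds for every pair of spins, so $K_{ij}\equiv\beta$.

A general maximizer therefore has $|K_{ij}|=\beta$. The equality $Z(K)=Z(|K|)$ forces every triangle product $K_{ij}K_{jl}K_{li}$ to be positive, so $K_{ij}=\beta\xi_i\xi_j$.

Now choose $\beta$ so that the model $K\equiv\beta$ has pair correlation $\rho$. Given $P$ with $C_2=\rho^2$, put $K_{ij}=\beta C_{ij}/\rho$. The Gibbs inequality gives

$$Ns(P)\le\ln Z(K)-\sum_{i<j}K_{ij}C_{ij}\le\ln Z(K\equiv\beta)-N_p\beta\rho.$$

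The right side is the entropy of each Mattis model, and equality forces $P$ to be one of them. ∎

## THERMODYNAMIC LIMIT

We use the following known results.

* **Compactness** ([9], Theorems 1.1 and 1.4). Every sequence of kernels has a subsequence that converges in cut norm after measure preserving rearrangements of each variable. For uniformly bounded kernels this implies convergence in operator norm on $L^2$.
* **Ax's theorem** [10]. If holomorphic germs $h_1(t),\dots,h_k(t)$ span a $\mathbb Q$-vector space of dimension $d\ge1$ modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(h,e^{2h})\ge d+1$.
* **Boundary values** [12]. A bounded holomorphic function on the unit disc $\mathbb D$ has nontangential limits almost everywhere (Fatou). A holomorphic function on $\mathbb D$ with nontangential limit zero on a set of positive measure vanishes identically (Luzin–Privalov).

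We also use standard facts about analytic sets [13]: normalization, local contractibility, upper semicontinuity of fiber dimension, the maximum principle, and the theorems of Montel and Rouché.

By the implicit function theorem, the zeros of a holomorphic map of Banach spaces with Fredholm derivative lie locally in a finite dimensional complex manifold. They therefore form a complex space, as does any subset cut out by further holomorphic equations.

### Kernels and multipliers

Represent $P_N$ by the kernel $\Sigma_N(x,\omega)=\sigma_i(\omega)$, where $x$ lies in the $i$th of $N$ cells of measure $1/N$ and $\sigma(\omega)$ has law $P_N$. We write $P_N\to m$ if $N\to\infty$ and, after rearrangement, $\Sigma_N\to m$ in operator norm. We denote by $M:L^2(d\omega)\to L^2(dx)$ the operator with kernel $m$.

**Lemma 1.** *If $P_N\to m$, then $\Gamma_{\Sigma_N}\to\Gamma_m$ in $L^2$, $\mathbf C(P_N)\to\mathbf C(m)$, and $\limsup s(P_N)\le s(m)$. The same holds for convergent sequences of kernels. Conversely, for every kernel $m$ there are distributions $Q_N$ with $\mathbf C(Q_N)\to\mathbf C(m)$ and $s(Q_N)\ge s(m)$.*

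*Proof.* We have $\|\Sigma_N\Sigma_N^*-MM^*\|_{\rm HS}\le2\|\Sigma_N-M\|_{\rm op}$, and the diagonal cells have total measure $1/N$. This gives the first two claims.

Divide the $\omega$ axis into $k$ equal intervals. Then $Ns(P_N)$ is at most $\ln k$ plus the sum of the single spin entropies conditioned on the interval. The conditional means converge in $L^2(dx)$ to the interval averages of $m$. Let $N\to\infty$ and then $k\to\infty$. For kernels, use Jensen's inequality in place of conditioning.

For the converse, average $m(x,\omega)$ over $x\in[(i-1)/N,i/N]$ to obtain $m_i(\omega)$. Let $Q_N$ be the mixture over $\omega$ of the product measures with means $m_i(\omega)$. Concavity gives the entropy bound, and the averaged kernels converge to $m$ in $L^2$. ∎

It follows that $\mathcal F_R=\{\mathbf C(m)\}$ is compact, that $s_\infty(c)=\max\{s(m):\mathbf C(m)=c\}$, and that limits of $\Lambda$-optimal distributions are $\Lambda$-optimal kernels. Kernels on other standard probability spaces are also admissible, by pulling back to $[0,1]^2$.

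**Lemma 2.** *A $\Lambda$-optimal distribution satisfies Eq. (1) with $|\lambda|\le\Lambda$. A $\Lambda$-optimal kernel satisfies, for some real polynomial $q$,*

$$m(x,\omega)=\tanh\int q(\Gamma_m(x,y))\,m(y,\omega)\,dy\quad\text{a.e.}\tag{S1}$$

*Proof.* Let $\mathbf C'$ be the derivative of $\mathbf C$ at $P$. Apply Eq. (2) to $P+t(Q-P)$, use concavity of $s$, and let $t\downarrow0$. This gives $s(Q)-s(P)\le\Lambda|\mathbf C'(Q-P)|$.

Separate the convex set $\{(\mathbf C'(Q-P),y):y\le s(Q)-s(P)\}$ from the open cone $\{(e,y):y>\Lambda|e|\}$. We obtain $\lambda$ with $|\lambda|\le\Lambda$ such that $P$ maximizes $s(Q)+\lambda\cdot\mathbf C'Q$, which is Eq. (1).

For kernels, the same argument followed by pointwise maximization gives Eq. (S1), with $q(t)=2\sum n\lambda_nt^{n-1}$. ∎

In particular, $\|m\|_\infty<1$ for every $\Lambda$-optimal kernel.

### Equations in finitely many fields

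In this subsection $\mu_1,\dots,\mu_k$ are positive numbers. Fields $h\in\mathbb C^k$ at which we evaluate $z_i=\tanh h_i$ are understood to avoid the poles.

**Lemma 3.** *Let $\mathcal L\subset\mathbb C^k\times\mathbb C^k$ be a subspace defined by real linear equations, such that $\sum_i\mu_i(\xi_i\eta_i'-\eta_i\xi_i')=0$ for all $(\xi,\eta),(\xi',\eta')\in\mathcal L$. Then every holomorphic germ $h(t)$ with $(\dot z,\dot h)\in\mathcal L$ is constant.*

*Proof.* Suppose $h$ is not constant. Put $E=\{\eta:(0,\eta)\in\mathcal L\}$ and $\kappa_i=\mu_iz_i(0)$. The hypothesis on $\mathcal L$ shows that $h(t)$ satisfies

$$\sum_i\mu_i\eta_i\tanh h_i=\kappa\cdot\eta\qquad\text{for all }\eta\in E.\tag{S2}$$

We first find a curve of solutions of Eq. (S2) inside $h(0)+E$. Let $U$ be the smallest subspace defined over $\mathbb Q$ that contains all $h(t)-h(0)$, and put $d=\dim U$. Let $Z$ be the Zariski closure of $e^{2h(t)}$ in $(\mathbb C^*)^k$. Modulo $U\cap E$, the vector $h(t)$ is an affine function of $z(t)$. Ax's theorem therefore gives

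$$\dim Z+\dim(U\cap E)\ge d+1.$$

Near $h(0)$, the set $\{h:e^{2h}\in Z\}$ has dimension $\dim Z$, lies in $h(0)+U$, and satisfies Eq. (S2). Its intersection with $h(0)+(U\cap E)$ thus has positive dimension at $h(0)$.

We now show that this is impossible. Let $W$ be the closure in $\mathbb C^k$ of the solution set of Eq. (S2). It is analytic and invariant under $i\pi\mathbb Z^k$. Put

$$W'=\{h\in W:\ \operatorname{Re}(h-h(0))\in E,\ \ \dim_h(W\cap(h+E))\ge1\}.$$

This set is nonempty and periodic, and it is closed by semicontinuity of fiber dimension. With $\epsilon=\frac12\min_i\mu_i$, consider the strictly plurisubharmonic function

$$\psi(h)=\epsilon\sqrt{1+|\operatorname{Re}h|^2}-\operatorname{Re}\kappa\cdot\operatorname{Re}h.$$

Suppose $|\operatorname{Re}h|\to\infty$ along a sequence in $W'$, with $\operatorname{Re}h/|\operatorname{Re}h|\to\eta$. Then $\eta\in E$. Approximating these points by solutions of Eq. (S2) and passing to the limit gives

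$$\kappa\cdot\eta=\sum_i\mu_i|\eta_i|\ge2\epsilon.$$

Hence $\psi\to-\infty$, and by periodicity $\psi$ attains its maximum on $W'$ at some $h^*$. A nonconstant holomorphic disc in $W\cap(h^*+E)$ passes through $h^*$. It lies in $W'$ because $E$ is defined over $\mathbb R$. This contradicts the maximum principle. ∎

**Lemma 4.** *Let $A$ be a real symmetric matrix and $h(t)$, $0\le t<1$, a continuous path. If $\mu_ih_i-(Az)_i$ has a finite limit as $t\to1$ for every $i$, then every $z_i$ has a limit on the Riemann sphere.*

*Proof.* Suppose the set $\mathcal Z$ of limit points of $z(t)$, in the product of spheres, is not a single point. Choose $p\in\mathcal Z$ with as many coordinates outside $\{1,-1,\infty\}$ as possible. Let $I_0$ index these coordinates, $I_1$ those equal to $\pm1$, and $I_\infty$ those equal to $\infty$. By this choice, every $p'\in\mathcal Z$ near $p$ agrees with $p$ outside $I_0$.

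For every small $\varrho>0$ there are intervals $[t_n,t_n']$, with $t_n\to1$, on which $z$ stays within spherical distance $\varrho$ of $p$, and such that $z(t_n)\to p$ and $z(t_n')\to p'$, where $p'$ is at distance exactly $\varrho$ from $p$. The increments over these intervals satisfy

$$\mu_i\Delta h_i-(A\Delta z)_i\to0\ \ (\text{all }i),\qquad\Delta z_i\to0\ \ (i\in I_1),\qquad\Delta h_i\to0\ \ (i\in I_\infty).$$

The last limit holds because $h_i$ stays near one pole and approaches it at both ends. On $I_0$, using a local branch of artanh,

$$(\Delta z,\Delta h)\to(p'-p,\ \operatorname{artanh}p'-\operatorname{artanh}p).$$

A linear map in finite dimensions has closed range, so this limit belongs to

$$\mathcal L=\{(\xi_{I_0},\eta_{I_0}):\ \mu_i\eta_i=(A\xi)_i\text{ for all }i,\ \ \xi_{I_1}=0,\ \ \eta_{I_\infty}=0\}.$$

For two elements of $\mathcal L$, the sum $\sum_{i\in I_0}\mu_i(\xi_i\eta_i'-\eta_i\xi_i')$ equals the sum over all $i$, which is $\xi\cdot A\xi'-\xi'\cdot A\xi=0$. So Lemma 3 applies to $\mathcal L$.

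But $\varrho$ is arbitrary and $p'_{I_0}\ne p_{I_0}$. Hence $p_{I_0}$ is a nonisolated point of the analytic set of $z\in\mathbb C^{I_0}$ with $(z-p_{I_0},\operatorname{artanh}z-\operatorname{artanh}p_{I_0})\in\mathcal L$. This set contains a nonconstant holomorphic germ, contradicting Lemma 3. ∎

### Second variation

Fix a $\Lambda$-optimal kernel $m$. Dots denote inner products, extended bilinearly to complex vectors.

Let $\mu$ be the law of the row $m(x,\cdot)\in L^2(d\omega)$, and let $X$ be its support. By Eq. (S1) and continuity, every $v\in X$ solves

$$v=\tanh\big(M^*q(Mv)\big).\tag{S3}$$

Since $M$ is compact, so is $X$. The right side of Eq. (S3) is holomorphic, with compact derivative, on the open set

$$\mathcal N=\{v\in L^2(d\omega;\mathbb C):\ \max_{v'\in X}|\operatorname{Im}q(v\cdot v')|<1\}\supset X.$$

For $u$ in the space $\mathscr C(X)$ of continuous complex functions on $X$, put

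$$(Ju)(v)=\int q(v\cdot v')\,u(v')\,d\mu(v').$$

This is a polynomial in $v\in L^2(d\omega;\mathbb C)$, and $J$ is a compact operator on $\mathscr C(X)$.

The functions $u_\omega(v)=\tanh\int q(v\cdot m(y,\cdot))\,m(y,\omega)\,dy$ are equicontinuous on $X$, and $u_\omega(m(x,\cdot))=m(x,\omega)$ almost everywhere. Their law $\nu$ therefore has compact support $\Omega\subset\mathscr C(X)$, and

$$u=\tanh Ju\quad(u\in\Omega),\qquad\int u(v)u(v')\,d\nu(u)=v\cdot v'\quad(v,v'\in X).$$

We may replace $m$ by the kernel $u(v)$ on $(X,\mu)\times(\Omega,\nu)$.

**Lemma 5.** *There are a holomorphic function $\Theta$ on $\mathcal N\times\mathscr C(X)$, finitely many polynomials $\hat p_k(v)$ that are linearly independent on $X$, and continuous functions $g_k(u)$ on $\Omega$, such that*

$$\cosh (Ju)(v)=\exp\Big[\Theta(v,u)+\sum_k\hat p_k(v)\,g_k\Big]\tag{S4}$$

*for $v\in X$, $u\in\Omega$ and $g_k=g_k(u)$.*

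*Proof.* Define the polynomials

$$p_n(v)=\int(v\cdot v')^n\,d\mu(v')\quad(0\le n\le R),$$

$$r_0=1,\qquad r_n(u)=\iint(v\cdot v')^{n-1}u(v)u(v')\,d\mu\,d\mu\quad(1\le n\le R).$$

Take bounded real functions $a(v)$ and $b(u)$, orthogonal to all $p_n$ and to all $r_n$ respectively. For small real $t$, consider the kernel $(1-t^2a(v)b(u))\,u(v)$ with the probability measures $(1+ta)\mu$ and $(1+tb)\nu$. It is admissible because $\|m\|_\infty<1$. With $D_b=\int b(u)\,u\otimes u\,d\nu$, its correlation function is

$$v\cdot v'+tD_b(v,v')-t^2[a(v)+a(v')]D_b(v,v')+O(t^3).$$

In $C_n$ the terms of order $t$ vanish by orthogonality, and the terms of order $t^2$ containing both $a$ and $b$ cancel. The change in $C_n$ is

$$t^2\Big[\Big\|\int a(v)\,v^{\otimes n}d\mu\Big\|^2+\binom n2\iint(v\cdot v')^{n-2}D_b^2\,d\mu\,d\mu\Big]+O(t^3).$$

Since $H(\tanh h)+h\tanh h=\ln(2\cosh h)$, the coefficient of $t^2$ in the entropy is $\iint abL\,d\mu\,d\nu$, where $L(v,u)=\ln\cosh(Ju)(v)$.

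Put $\phi(v)=\bigoplus_{n=1}^Rv^{\otimes n}$. Averaging Eq. (2) over $\pm t$ gives

$$\iint abL\le K\Big(\Big\|\int a\phi\,d\mu\Big\|^2+\|D_b\|_2^2\Big)$$

for a constant $K$. Replacing $(a,b)$ by $(\pm\gamma a,b/\gamma)$ and optimizing over $\gamma>0$, we obtain

$$\Big|\iint abL\Big|\le2K\,\Big\|\int a\phi\,d\mu\Big\|\,\|D_b\|_2.$$

By the Riesz representation theorem there is a bounded operator $T$ such that

$$L_1(v,u)=L(v,u)-\phi(v)\cdot T(u\otimes u)$$

is orthogonal to every such product $a(v)b(u)$.

Choose linear combinations $\hat p_k$ of the $p_n$, and $\hat r_l$ of the $r_n$, that form orthonormal bases of their spans in $L^2(\mu)$ and $L^2(\nu)$. Then

$$L_1=\sum_lf_l(v)\hat r_l(u)+\sum_k\hat p_k(v)g_k(u),$$

where $f_l=\int L_1\hat r_l\,d\nu$ and $g_k=\int(L_1-\sum_lf_l\hat r_l)\,\hat p_k\,d\mu$. By continuity this holds on all of $X\times\Omega$.

Each $f_l$ extends holomorphically to $\mathcal N$, because $|\operatorname{Im}(Ju)(v)|<1$ there for $u\in\Omega$. Take $\Theta=\phi(v)\cdot T(u\otimes u)+\sum_lf_l(v)\hat r_l(u)$. ∎

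### Finitely many states

Here we prove the first statement of Theorem 3. Suppose that $\Omega$ is infinite.

*A curve of states.* Let $V$ be the common zero set of all holomorphic functions on $\mathcal N$ that vanish on $X$. Its points satisfy Eq. (S3), so $V$ is a complex space containing $X$.

Let $Y$ be the set of complex pairs $(u,g)$, with $u\in\mathscr C(X)$, that satisfy Eq. (S4) for every $v\in V$ and satisfy $u\cosh Ju=\sinh Ju$ on $X$. This set is closed. By Eq. (S4), $\cosh Ju$ has no zero on $V$ for such a pair. So the second condition is the Fredholm equation $u=\tanh Ju$, and $Y$ is a complex space.

By the definition of $V$, the space $Y$ contains the infinite compact set $\{(u,g(u)):u\in\Omega\}$. It therefore has an irreducible component of positive dimension. Cutting with affine hyperplanes gives a closed irreducible curve $Y_1\subset Y$.

Parametrize $Y_1$ as $(u_t,g_t)$, with $t$ in the universal cover of its normalization. If $u_t$ were constant, Eq. (S4) would make $g_t$ constant too. So some $u_t(v)$ is a nonconstant holomorphic function of $t$ omitting $\pm1$. By uniformization and Picard's theorem, the cover is $\mathbb D$.

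We claim that $u_t$ cannot converge in $\mathscr C(X)$ along any radius. A limit $u$ would satisfy $u\cosh Ju=\sinh Ju$, so $\cosh Ju$ would have no zero on $X$. For each $v\in X$, the sum $\sum_k\hat p_k(v)g_{t,k}$ would then be a continuous logarithm of a quantity with a nonzero limit. Hence $g_t$ would converge, and the path would have a limit in $Y_1$. Normalization is a finite map, so the path would converge in the normalization, and its lift would converge inside $\mathbb D$. A radius does not, which proves the claim.

We now show that $u_t$ does converge along almost every radius.

*Two kinds of pieces.* Cover $X$ by finitely many compact subsets $X_j$, each contained in a contractible open subset $V_j$ of $V$. On $V_j\times\mathbb D$ the function $\tanh(Ju_t)(v)$ is holomorphic and omits $\pm1$. It lifts through the universal covering $\mathbb D\to\mathbb C\setminus\{\pm1\}$ to a holomorphic map $\varphi_j:V_j\times\mathbb D\to\mathbb D$.

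Apply Fatou's theorem at a countable dense set of $v$, and then Montel's theorem. For almost every $\zeta\in\partial\mathbb D$, the function $\varphi_j(\cdot,t)$ converges locally uniformly on $V_j$ as $t\to\zeta$ nontangentially. By the maximum principle, the limit either takes values in $\mathbb D$ or is a constant of modulus one. There are two cases.

1. The limit takes values in $\mathbb D$ for almost every $\zeta$. Then $u_t$ converges uniformly on $X_j$ at these $\zeta$.
2. The limit is a constant of modulus one for a set of $\zeta$ of positive measure. Then $\varphi_j(v,\cdot)\equiv\varphi_j(v',\cdot)$ for all $v,v'\in V_j$, by Luzin–Privalov. Since $V_j$ is connected, both $u_t$ and $Ju_t$ are constant on $X_j$ for each $t$.

*Pieces of the second kind.* Let $X^0$ be the union of the pieces of the first kind. Up to a $\mu$-null set, partition $X\setminus X^0$ into finitely many Borel sets $Z_i$ of measure $\mu_i>0$, each inside a piece of the second kind. Let $h_i(t)$ and $z_i(t)=\tanh h_i(t)$ be the values of $Ju_t$ and $u_t$ on $Z_i$. Integrating $Ju_t$ over $Z_i$ gives

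$$\mu_ih_i-\sum_lA_{il}z_l=\int_{Z_i}\int_{X^0}q(v\cdot v')\,u_t(v')\,d\mu(v')\,d\mu(v),\qquad A_{il}=\iint_{Z_i\times Z_l}q(v\cdot v')\,d\mu\,d\mu.$$

The matrix $A$ is real and symmetric, and the right side has a finite nontangential limit at almost every $\zeta$. Any sequence tending nontangentially to $\zeta$ lies on a path that does the same. By Lemma 4, each $z_i$ therefore has a nontangential limit on the sphere. This limit is finite almost everywhere, by Luzin–Privalov applied to $1/(z_i-1)$.

Thus, along almost every radius, $u_t$ converges in $L^\infty(\mu)$. Since $\mu$ has full support, it converges in $\mathscr C(X)$. This contradiction shows that $\Omega$ is finite.

*Finitely many rows.* Let $u_1(x),\dots,u_d(x)$ be the columns of $m$, with weights $\nu_\alpha$. Almost every row is a vector $(\tanh h_\alpha)_\alpha$, where

$$h_\alpha=\int u_\alpha(y)\,q\Big(\sum_\beta\nu_\beta u_\beta(y)\tanh h_\beta\Big)dy.\tag{S5}$$

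For any polynomial $q$, all complex solutions of Eq. (S5) are isolated. Indeed, along a nonconstant germ of solutions we would have $\mathbb C(h,e^{2h})=\mathbb C(e^{2h})$. The transcendence degree of this field is at most the $\mathbb Q$-rank of the $h_\alpha$ modulo constants, which contradicts Ax's theorem. The real solutions form a compact set, so there are finitely many. ∎

## FINITE SYSTEMS

### Exact blocks

Stability of a count of analytic zeros was used in Ref. [5] to bound block numbers uniformly over limit objects. The additional difficulty at finite $N$ is that different spins obey slightly different equations.

**Proposition.** *Let $P_N$ satisfy Eq. (1) with real polynomials $q_N$ of bounded degree and bounded coefficients. If $P_N\to m$ and $m$ has finitely many columns, then the number of blocks of $P_N$ is bounded.*

*Proof.* Otherwise, pass to a subsequence along which the least number of blocks tends to infinity and $q_N\to q$. Fix $K>1+\sup_N\max_{[-1,1]}|q_N|$, and define

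$$F(a)=q(M\tanh M^*a)\quad\text{on}\quad\mathcal U=\{a\in L^2(dx;\mathbb C):\|\operatorname{Re}a\|<K,\ \|\operatorname{Im}a\|<1\}.$$

Let $\Pi$ be the orthogonal projection onto the complex span $\mathcal E$ of the columns, so that $F=F\circ\Pi$. The linear map $a\mapsto(a\cdot u_\alpha)_\alpha$ is injective on $\mathcal E$, and sends the zeros of $a-\Pi F(a)$ to solutions of Eq. (S5). These zeros are therefore isolated, and finitely many are real. Let $r$ be the sum of the multiplicities of the real zeros.

*The cavity equations.* Call two spins equivalent if exchanging them preserves $P_N$. This is an equivalence relation, and its classes are blocks. For large $N$ we can choose $r+1$ pairwise inequivalent spins, which we label $1,\dots,r+1$. Let $\tau(x,\omega)$ be $\Sigma_N$ with the cells of these spins set to zero. Then $\tau\to m$ in operator norm.

For $a_1,\dots,a_{r+1}\in\mathcal U$ and complex numbers $b_{kl}=b_{lk}$, let $G_k(\omega)$ and $G_{kl}(\omega)$ be the means of $\sigma_k$ and $\sigma_k\sigma_l$ under the complex weight

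$$\exp\Big[\sum_k\big(a_k\cdot\tau(\cdot,\omega)\big)\sigma_k+\frac1N\sum_{k<l}b_{kl}\sigma_k\sigma_l\Big]$$

on $r+1$ spins. The fields $a_k\cdot\tau$ lie in the rectangle $|\operatorname{Re}|\le K$, $|\operatorname{Im}|\le1$, where $\cosh$ has no zeros. For bounded $b$ and large $N$ the means are thus holomorphic. Uniformly,

$$G_k=\tanh(a_k\cdot\tau)+O(1/N),\qquad G_{kl}=\tanh(a_k\cdot\tau)\tanh(a_l\cdot\tau)+O(1/N),$$

and their derivatives in $b$ are $O(1/N)$.

Let $a_k^*$ equal $J_{kj}$ on the cell of each spin $j>r+1$, and $q_N(0)$ on the removed cells. Let $b_{kl}^*=J_{kl}$. Conditioning on the other spins in Eq. (1) shows that $(a^*,b^*)$ solves

$$a_k=q_N\Big(\int\tau(\cdot,\omega)G_k\,d\omega\Big),\qquad b_{kl}=q_N\Big(\int G_{kl}\,d\omega\Big).$$

For large $N$, the second equation is a contraction in $b$ on a fixed large polydisc containing $b^*$. Its unique solution is holomorphic in the $a_k$ and equivariant under their permutations. In particular the $a_k^*$ are distinct, since $a_k^*=a_l^*$ would make spins $k$ and $l$ equivalent.

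Substituting this solution in the first equation gives

$$a_k^*=F_N\big(a_k^*;(a_l^*)_{l\ne k}\big),$$

where $F_N(a;w_1,\dots,w_r)$ is holomorphic on $\mathcal U^{r+1}$ and symmetric in the $w$'s. Moreover $F_N(a;w)\to F(a)$ uniformly in $L^2$ norm. This follows from the operator norm convergence of $\tau$, because $\tanh$ and $q_N$ are uniformly Lipschitz on the bounded ranges that occur.

*One equation for all the removed spins.* For $a\in\mathcal U$, put $\rho_a=\sum_{l=1}^{r+1}\delta_{a_l^*}-\delta_a$, a signed measure of mass $r$. Form its factorial measure

$$\rho_a^{[r]}(dw)=\rho_a(dw_1)\,(\rho_a-\delta_{w_1})(dw_2)\cdots(\rho_a-\delta_{w_1}-\dots-\delta_{w_{r-1}})(dw_r),$$

which has mass $r!$, and define

$$\widetilde F_N(a)=\frac1{r!}\int F_N(a;w)\,\rho_a^{[r]}(dw).$$

This is a finite linear combination of values of $F_N$ with arguments among $a,a_1^*,\dots,a_{r+1}^*$. The coefficients depend only on $r$ and sum to one. Hence $\widetilde F_N$ is holomorphic, and $\widetilde F_N\to F$ uniformly on $\mathcal U$.

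At $a=a_k^*$, the measure $\rho_a^{[r]}$ puts unit mass on each ordering of the other $r$ vectors. Therefore

$$\widetilde F_N(a_k^*)=a_k^*,\qquad k=1,\dots,r+1.$$

*Counting fixed points.* Since $a_k^*=F(\Pi a_k^*)+o(1)$, along a subsequence each $a_k^*$ converges to a real fixed point of $F$, of norm less than $K-1$. Near such a point $\bar a$, write $a=a'+a''$ with $a'=\Pi a$.

Take a closed ball $\mathcal B\subset\mathcal E$ about $\bar a'$, of radius less than $1/4$. Choose it so small that it contains no other zero of $a'-\Pi F(a')$, and that $\|(1-\Pi)F(a')-\bar a''\|\le1/8$ on it. By Cauchy's estimates, for large $N$ and $a'\in\mathcal B$, the map

$$a''\mapsto(1-\Pi)\widetilde F_N(a'+a'')$$

is a contraction of the ball $\|a''-\bar a''\|\le1/4$. Its fixed point $a''_N(a')$ is holomorphic in $a'$.

The remaining map $a'-\Pi\widetilde F_N(a'+a_N''(a'))$ converges uniformly on $\mathcal B$ to $a'-\Pi F(a')$. By Rouché's theorem in several variables, the number of its zeros in $\mathcal B$ is at most the multiplicity of $\bar a'$. Summing over $\bar a$ gives $r+1\le r$, a contradiction. ∎

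### Bounded multipliers

If Theorem 2(a) failed, there would be $\Lambda$-optimal distributions whose number of blocks tends to infinity. Then $N\to\infty$, and a subsequence converges to a $\Lambda$-optimal kernel. This kernel has finitely many columns. By Lemma 2 the Proposition applies, and gives a contradiction. ∎

### Error bars

Here we prove Theorem 2(b). Let $\delta_0$ be the distance from $c$ to $\mathcal F_R$. If $\delta<\delta_0$, the constraint can be met for only finitely many $N$. If $\delta\ge|c|$, the maximizer is the uniform distribution. So assume $\delta_0<\delta<|c|$.

The function

$$S(\delta)=\max\{s(m):|\mathbf C(m)-c|\le\delta\}$$

is bounded and nondecreasing, hence differentiable almost everywhere. Fix a point $\delta$ of differentiability. Then for some $\Lambda$ we have $S(\delta')\le S(\delta)+\Lambda(\delta'-\delta)$ for all $\delta'\ge\delta$.

It suffices to verify the hypotheses of the Proposition for any sequence of maximizers with $P_N\to m$. By Lemma 1, $m$ meets the constraint and $s(m)\ge S(\delta')$ for all $\delta'\in(\delta_0,\delta)$. So $s(m)=S(\delta)$, and $m$ is $\Lambda$-optimal. In particular it has finitely many columns, and $\|m\|_\infty<1$. Also $m\ne0$, because $\delta<|c|$.

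It remains to bound the multipliers. Put $\chi(\theta)=|\mathbf C(\theta m)-c|$. The function $s(\theta m)$ has a strictly negative derivative at $\theta=1$, while

$$s(\theta m)\le s(m)+\Lambda\,(\chi(\theta)-\delta)_+.$$

Letting $\theta\uparrow1$, we find $\chi(1)=\delta$ and $\chi'(1)<0$.

Fix $\theta>1$ with $\|\theta m\|_\infty\le1$. Build $Q_N$ from $\theta m$ as in Lemma 1, but averaging over the rearranged cells of $P_N$. This averaging is an orthogonal projection that fixes $\Sigma_N$, so the averaged kernels tend to $\theta m$ in operator norm. The correlations of $Q_N$ therefore tend to $\theta^2\Gamma_m$ in $L^2$. If $\ell_N$ is the derivative of $P\mapsto|\mathbf C(P)-c|$ at $P_N$, then

$$\ell_N(Q_N-P_N)\to\tfrac12(\theta^2-1)\chi'(1)<0.\tag{S6}$$

No $Q$ has both $s(Q)>s(P_N)$ and $\ell_N(Q-P_N)<0$, since a small step toward it would improve on $P_N$. For large $N$, convex separation and Eq. (S6) therefore give $\gamma_N\ge0$ such that

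$$s(Q)-s(P_N)\le\gamma_N\,\ell_N(Q-P_N)\quad\text{for all }Q.$$

Thus $P_N$ satisfies Eq. (1) with $|\lambda|=\gamma_N$. Taking $Q=Q_N$ gives $\gamma_N|\ell_N(Q_N-P_N)|\le\ln2$, so $\gamma_N$ is bounded. ∎

### Almost all moments

Here we prove Theorem 2(c) and the second statement of Theorem 3. Multiply each row of a kernel by an independent factor $\xi\in[0,1]$; that is, take the kernel $\xi\,m(x,\omega)$ with spin label $(x,\xi)$. The entropy does not decrease, and $C_n$ is multiplied by $(\mathbb E\xi^n)^2$.

Choose distinct $\theta_1,\dots,\theta_R\in(0,1)$, and let $\xi=\prod_k\theta_k^{n_k}$, where the $n_k$ are independent Poisson variables with means $t_k\ge0$. Then

$$c_n\mapsto c_n\exp\Big[-2\sum_kt_k(1-\theta_k^n)\Big].\tag{S7}$$

The $R\times R$ matrix $(1-\theta_k^n)$ is invertible, by the Vandermonde determinant with nodes $1,\theta_1,\dots,\theta_R$. So every point of $\mathcal F_R$ with nonzero coordinates, such as $(1,\dots,1)$, is a limit of interior points.

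Set $s_\infty=-1$ outside $\mathcal F_R$. By Eq. (S7), on each open orthant $s_\infty$ is nondecreasing in each of $R$ independent linear combinations of the variables $\ln|c_n|$. A function on $\mathbb R^R$ that is nondecreasing in each coordinate is differentiable almost everywhere [14]. Since $s_\infty$ is bounded, for almost every $c\in\mathcal F_R$ there is a $\Lambda>0$ with

$$s_\infty(c')\le s_\infty(c)+\Lambda|c'-c|\quad\text{for all }c'.\tag{S8}$$

Every kernel of maximum entropy at such a $c$ is $\Lambda$-optimal. This completes the proof of Theorem 3.

Now let $P_N$ maximize $s(P)-2\Lambda|\mathbf C(P)-c|$, and put $c^{(N)}=\mathbf C(P_N)$. By Lemma 1, the maximum values have lower limit at least $s_\infty(c)$. Hence every subsequential limit $m$ satisfies

$$s(m)-2\Lambda|\mathbf C(m)-c|\ge s_\infty(c).$$

With Eq. (S8) this forces $\mathbf C(m)=c$. So $c^{(N)}\to c$ and $s(P_N)\to s_\infty(c)$. Every entropy maximizer with moments $c^{(N)}$ is $2\Lambda$-optimal, and Theorem 2(a) applies. ∎

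## NUMBER OF BLOCKS

Here we prove Theorem 4. Let $\mathcal F_{R,B}$ be the compact set of vectors

$$c_n=\sum_{\alpha,\beta=1}^Bx_\alpha x_\beta\,\Gamma_{\alpha\beta}^n,\qquad1\le n\le R,$$

where $x$ is a probability vector and $\Gamma$ is symmetric, with entries in $[-1,1]$ and nonnegative diagonal. Inside a block of $N'\ge2$ spins the common correlation is at least $-1/(N'-1)$, and blocks of vanishing relative size do not contribute to the limit. Hence $B_{\min}(c)\le B$ implies $c\in\mathcal F_{R,B}$.

### Many moment case

The set $\mathcal F_{R,B}$ is a polynomial image of a set of dimension $B(B+3)/2-1$. It has measure zero unless $B(B+3)>2R$, and this inequality implies $B>\sqrt{2R}-3/2$.

### Three moment case

Let $R\ge3$, let $k\ge4$ be even, and put $\epsilon=1/(k-1)$. Take the kernel with $k$ equal groups of spins whose states are the vectors in $\{\pm1\}^k$ of sum zero, with equal weights. Its correlation is $1$ within a group and $-\epsilon$ between groups. Its moments satisfy $c_1^*=0$ and $c_n^*>0$ for $n\ge2$.

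Suppose $c^*\in\mathcal F_{R,B}$. The first three moments force the mean of the nonnegative quantity $(1-\Gamma_{\alpha\beta})(\Gamma_{\alpha\beta}+\epsilon)^2$ to vanish. On blocks of positive weight we therefore have $\Gamma_{\alpha\beta}\in\{1,-\epsilon\}$, and the diagonal entries equal 1. Since $c_1^*=0$, the value 1 carries total weight $1/k$. Thus

$$\frac1k\ge\sum_\alpha x_\alpha^2\ge\frac1B.$$

It follows that a neighborhood of $c^*$ is disjoint from the compact set $\mathcal F_{R,k-1}$. Giving the all-plus state a small weight produces a point of $\mathcal F_R$ in this neighborhood with all coordinates positive. By Eq. (S7), the neighborhood then contains a nonempty open set lying in $\mathcal F_R$, and on this set $B_{\min}\ge k$. ∎
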